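# The Exact Regret Constant for Learning Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant of the regret incurred in learning to control a linear Gaussian system with quadratic costs. When both system matrices are unknown, the local minimax regret at every stabilizable instance is $(c_\star+o(1))\sqrt T$, where

$$c_\star=2d_{\mathsf U}\sqrt{\operatorname{tr}\big(\Sigma_WP(\Sigma-\Sigma_W)P\big)}.$$

Here $d_{\mathsf U}$ is the input dimension, $P$ solves the Riccati equation, $\Sigma_W$ is the noise covariance and $\Sigma$ is the optimally controlled state covariance. The same constant is a lower bound at almost every individual system, and it is attained by a learner given the horizon and a stabilizing gain. For structured models we replace $c_\star$ by the value of a convex experiment design problem. This value is exact under a rank condition, and correct within a factor $\sqrt2$ on an open dense set of instances of any smooth model. We also obtain the exact constant for a family of partially observed systems.

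## 1 Introduction

A controller that does not know its plant pays for this in two ways. It perturbs the plant in order to learn, and it acts on an estimate that is still wrong. For linear systems with quadratic costs, the total price over $T$ steps is typically of order $\sqrt T$. This rate is the same for a well damped plant and for one that is barely stabilizable. What distinguishes them is the constant in front.

Ziemann and Sandberg [22] bounded this constant from below in terms of control-theoretic quantities. Their bound has no matching upper bound, and the survey [18] lists the exact dependence on these quantities as an open problem. We solve this problem for the leading term of the regret.

### 1.1 Problem Formulation

Consider the system

$$X_{t+1}=A(\theta)X_t+B(\theta)U_t+W_t,\qquad X_0\sim\mathsf N(0,\Gamma_0),\tag{1.1}$$

with state $X_t\in\mathbb R^{d_{\mathsf X}}$, input $U_t\in\mathbb R^{d_{\mathsf U}}$ and unknown parameter $\theta\in\mathbb R^d$. The $W_t$ are iid $\mathsf N(0,\Sigma_W)$ and independent of $X_0$. The matrices $\Sigma_W\succ0$ and $\Gamma_0\succeq0$ and the map $G(\theta)=[A(\theta)\ B(\theta)]$ are known. The model is *unstructured* if $\theta=\operatorname{vec}G$.

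A policy $\pi$ chooses $U_t$ measurably with respect to $\mathcal Y_t$, the sigma-field generated by $X_0,\dots,X_t$ and an independent random seed. It may depend on $T$. Given known $Q,R\succ0$, its cost and regret are

$$\mathsf V_T^\pi(\theta)=\mathbf E^\pi_\theta\Big[\sum_{t<T}(X_t^\top QX_t+U_t^\top RU_t)+X_T^\top P(\theta)X_T\Big],\qquad \mathsf R_T^\pi(\theta)=\mathsf V_T^\pi(\theta)-\inf_{\pi'}\mathsf V_T^{\pi'}(\theta).$$

As in [22], the terminal weight $P(\theta)$ is the Riccati solution. We study the local minimax regret at a nominal instance $\theta_0$,

$$\mathfrak R_T(\varepsilon)=\inf_\pi\sup_{\|\theta-\theta_0\|\le\varepsilon}\mathsf R^\pi_T(\theta),\qquad \underline c=\liminf_{T\to\infty}\frac{\mathfrak R_T(\varepsilon_T)}{\sqrt T},\qquad \overline c=\limsup_{T\to\infty}\frac{\mathfrak R_T(\varepsilon_T)}{\sqrt T},$$

under three standing assumptions.

- **A1.** The pair $(A(\theta_0),B(\theta_0))$ is stabilizable.
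- **A2.** The map $G$ is $C^1$ near $\theta_0$, and its derivative at $\theta_0$ is injective.
- **A3.** The radii satisfy $\varepsilon_T\to0$ and $T^{1/4}\varepsilon_T\to\infty$.

A2 excludes redundant parameters. A3 covers the radii $T^{-\alpha}$, $0<\alpha<1/4$, used in [22].

### 1.2 Contribution

We associate to each instance a number $\Phi$, defined by a convex design problem, and prove that $\overline c\le2\Phi$. Our main result, Theorem 4.1, shows that under a rank condition

$$\mathfrak R_T(\varepsilon_T)=(2\Phi+o(1))\sqrt T.$$

The condition always holds in the unstructured model, where $2\Phi=c_\star$. There the gain over the constants of [22] is unbounded, even for scalar systems. Theorem 4.2 shows that $c_\star$ also governs individual systems: no learner improves on it outside a Lebesgue null set, and one learner attains it at all systems stabilized by a given gain.

Without the rank condition we do not determine the constant exactly. We prove $\underline c\ge\sqrt2\,\Phi$ at generic instances of every $C^2$ model, and $\underline c\ge\Phi/\sqrt2$ at all instances of every affine model. Under the hypotheses of [22], our bound is at least twice the asymptotic constant guaranteed there. We do not track how lower order terms depend on the instance.

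The lower bound rests on splitting the regret, along every sample path, into an exploration cost and an estimation error. We then apply van Trees' argument to the posterior, in parameter directions chosen *after* the trajectory has been observed. In these directions only the exploration cost produces information, so the two costs can be added.

### 1.3 Related Work

The conflict between learning and control goes back to Feldbaum [4]. Polderman [14] showed that optimal linear quadratic feedback generally does not reveal enough about the plant to determine the optimal gain. Regret of order $\sqrt T$, up to logarithms, was obtained by optimism in [1] and by certainty equivalence in [13, 16, 7]. Wang and Janson [21] computed exact asymptotics for a particular certainty equivalent algorithm.

Lower bounds of order $\sqrt T$ are due to Simchowitz and Foster [16], who found the optimal dependence on dimension, and to Cassel, Cohen and Koren [2]. Ziemann and Sandberg [22] treated general parametrizations through the kernel of the Fisher information. Their bound was used in [17] to exhibit exponentially hard systems. More recently, Liu classified the possible regret *rates* for affine models, both locally under state feedback [11] and on fixed parameter sets under partial observation [12]. Singular input penalties are studied in [19]. These works do not give matching leading constants.

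The closest result on constants is that of Gradina [6], who finds the sharp constant in a scalar repeated decision problem with no state dynamics. That model assumes that only injected random probes carry information. The assumption fails in (1.1), where changing the feedback gain is also informative, and dealing with this is the main task of our lower bound.

| Paper | Setting | Lower bound | Upper bound |
|---|---|---|---|
| [16] | unstructured | $\Omega(\sqrt{d_{\mathsf X}d_{\mathsf U}^2T})$ | $\tilde O(\sqrt{d_{\mathsf X}d_{\mathsf U}^2T})$ |
| [22] | uninformative instances | explicit multiple of $\sqrt T$ | |
| [11] | affine, gain not identifiable | $\Omega(\sqrt T)$ | $O(\sqrt T)$ |
| [6] | scalar, no dynamics | sharp constant | sharp constant |
| Section 4 | unstructured, or rank condition | $2\Phi\sqrt T$ | $2\Phi\sqrt T$ |
| Section 4 | $C^2$ model, generic instance | $\sqrt2\,\Phi\sqrt T$ | $2\Phi\sqrt T$ |
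| Section 4 | affine model, any instance | $\Phi\sqrt{T/2}$ | $2\Phi\sqrt T$ |

*Table 1: Leading terms of regret bounds.*

Several of our ingredients have precedents.

- Regressing inputs on states to extract a gain estimate from a policy is used in [16].
- Parameter-dependent directions in van Trees' inequality appear in Gill and Levit [5]. Keskin and Zeevi [8] applied them to dynamic pricing, where they also measure information by the dispersion of past actions.
- Design criteria like ours govern offline learning of controllers [20, 10].
- Colin, Hjalmarsson and Bombois [3] argued, from an approximate model of regret, for exploring immediately when the horizon is known. Our policy does so.
- The almost everywhere bound is an analogue of Le Cam's theorem on superefficiency [9].

### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|u\|_N^2=u^\top Nu$. The derivative of $f$ at $\theta$ in direction $v$ is $\mathsf Df(\theta)[v]$, and $\dot f[v]=\mathsf Df(\theta_0)[v]$. System quantities written without an argument are evaluated at $\theta_0$. Constants $c,C$ may change from line to line. They may depend on the model and on $\theta_0$, but not on $T$, $\varepsilon$ or the policy being bounded from below.

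## 2 Riccati, Regret and a Pathwise Decomposition

**Riccati equations.** For a stabilizable pair, let $P\succ0$ be the stabilizing solution of

$$P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA,$$

and define

$$N=R+B^\top PB,\qquad K=-N^{-1}B^\top PA,\qquad F=A+BK,\qquad \Sigma=F\Sigma F^\top+\Sigma_W.$$

The matrix $F$ is stable. By the implicit function theorem, all these quantities are smooth functions of $(A,B)$ on the open set of stabilizable pairs. We measure gains with the inner product

$$\langle K',K''\rangle_\star=\operatorname{tr}(K'^\top NK''\Sigma),$$

and fix an orthonormal basis $(E_j)$ of $\mathbb R^{d_{\mathsf U}\times d_{\mathsf X}}$ for it.

**Regret representation.** The first lemma is standard; see [22, Lemma 2.1].

**Lemma 2.1.** *For every stabilizable $\theta$ and every policy,*

$$\mathsf R_T^\pi(\theta)=\mathbf E_\theta^\pi\,\ell_T(\theta),\qquad \ell_T(\theta)=\sum_{t<T}\|U_t-K(\theta)X_t\|^2_{N(\theta)}.\tag{2.1}$$

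*Proof.* If some input is not square integrable, both sides are infinite. Otherwise, sum the identity $\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_N^2$, evaluated at $\theta$, along the trajectory. This shows that $\mathsf V_T^\pi-\mathbf E\ell_T$ does not depend on $\pi$. Finally, $\ell_T=0$ under the gain $K(\theta)$. ∎

For a time interval $I$, regress the inputs on the states:

$$\Gamma_I=\sum_{t\in I}X_tX_t^\top,\qquad \bar K_I=\Big(\sum_{t\in I}U_tX_t^\top\Big)\Gamma_I^\dagger,\qquad M_I=\sum_{t\in I}(U_t-\bar K_IX_t)(U_t-\bar K_IX_t)^\top.$$

**Lemma 2.2.** *For every trajectory, every gain $K'$ and every $N'\succeq0$,*

$$\sum_{t\in I}\|U_t-K'X_t\|_{N'}^2=\operatorname{tr}(N'M_I)+\operatorname{tr}\big(N'(K'-\bar K_I)\Gamma_I(K'-\bar K_I)^\top\big).\tag{2.2}$$

*Proof.* The cross term vanishes by the normal equations $\sum_{t\in I}(U_t-\bar K_IX_t)X_t^\top=0$. ∎

Take $K'=K(\theta)$ and $N'=N(\theta)$. The first term of (2.2) is the cost of departing from a constant gain, whether by adding noise or by changing gains. The second is the error of $\bar K_I$ as an estimate of $K(\theta)$. A parameter perturbation that preserves $A+B\bar K_I$ affects the likelihood only through the residuals $U_t-\bar K_IX_t$. Information about such a perturbation is therefore paid for by the first term alone.

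## 3 Experiment Design and the Price of Information

### 3.1 Directions the Optimal Policy Does Not Excite

Under a gain $K'$, the sensitivity of the closed loop to the parameter is the linear map

$$\mathcal L_{\theta,K'}v=\mathsf DA(\theta)[v]+\mathsf DB(\theta)[v]K'.$$

Let $\mathtt U=\ker\mathcal L_{\theta_0,K}$. This is the kernel of the Fisher information under the optimal policy.

**Definition 3.1.**

1. The instance $\theta_0$ is *regular* if $G$ is $C^2$ near $\theta_0$ and $\operatorname{rank}\mathcal L_{\theta,K'}$ is constant for $(\theta,K')$ near $(\theta_0,K)$.
2. It is *weakly regular* if $G$ is $C^2$ near $\theta_0$ and $\operatorname{rank}\mathcal L_{\theta,K(\theta)}$ is constant for $\theta$ near $\theta_0$.
3. A subspace $\mathtt V\subset\mathtt U$ is *flat* if $A(\theta)+B(\theta)K$ is constant for $\theta\in\theta_0+\mathtt V$ near $\theta_0$.

In the unstructured model $\mathcal L_{\theta,K'}$ is onto, so every instance is regular. The same is true whenever $A$ is entirely unknown and $B$ has a separate $C^2$ parametrization. Regularity also holds when some rows of $G$ are known and the others are free, and when $A$ is known, $B$ is free and $K$ has full rank.

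In any $C^2$ model the weakly regular instances are open and dense among the stabilizable ones, because rank is lower semicontinuous and takes finitely many values. In any affine model $\mathtt U$ is flat.

### 3.2 The Design Problem and Its Dual

For $M\succeq0$, define symmetric matrices $\mathsf H$ and $\mathsf I(M)$ by

$$v^\top\mathsf Hv=\|\dot K[v]\|_\star^2,\qquad v^\top\mathsf I(M)v=\operatorname{tr}\big(\dot B[v]^\top\Sigma_W^{-1}\dot B[v]M\big).$$

For $\mathtt V\subset\mathtt U$, let $\mathsf H_{\mathtt V}$ and $\mathsf I_{\mathtt V}(M)$ be the restrictions of these quadratic forms to $\mathtt V$, written in an orthonormal basis. On $\mathtt U$ we have $\dot A[v]=-\dot B[v]K$, so A2 makes $\dot B$ injective there. Hence $\mathsf I_{\mathtt V}(M)\succ0$ when $M\succ0$.

**Definition 3.2.** Set $\Phi(\{0\})=0$ and otherwise

$$\Phi(\mathtt V)=\frac12\inf_{M\succ0}\Big\{\operatorname{tr}(NM)+\operatorname{tr}\big(\mathsf H_{\mathtt V}\mathsf I_{\mathtt V}(M)^{-1}\big)\Big\}.\tag{3.1}$$

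We write $\Phi=\Phi(\mathtt U)$.

This is a convex problem. Optimizing over the scale of $M$ gives

$$\Phi(\mathtt V)^2=\inf\big\{\operatorname{tr}(\mathsf H_{\mathtt V}\mathsf I_{\mathtt V}(M)^{-1}):M\succ0,\ \operatorname{tr}(NM)=1\big\}.\tag{3.2}$$

In particular, $\Phi>0$ exactly when $\dot K$ does not vanish on $\mathtt U$. For affine models this is the criterion for the rate $\sqrt T$ in [11].

The lower bounds use a dual certificate for (3.1), of a kind familiar from optimal design [15]. Let $g_j\in\mathtt V$ be defined by $g_j^\top v=\langle E_j,\dot K[v]\rangle_\star$ for $v\in\mathtt V$, so that $\mathsf H_{\mathtt V}=\sum_jg_jg_j^\top$.

**Lemma 3.1.** *There are vectors $v_j\in\mathtt V$ such that*

$$\sum_j\dot B[v_j]^\top\Sigma_W^{-1}\dot B[v_j]\preceq N,\tag{3.3}$$

$$\sum_j\langle E_j,\dot K[v_j]\rangle_\star=\Phi(\mathtt V).\tag{3.4}$$

*Moreover, there are matrices $S\succ0$ on $\mathtt V$, with $\operatorname{tr}(\mathsf H_{\mathtt V}S)$ arbitrarily close to $\Phi(\mathtt V)$, such that the vectors $Sg_j$ satisfy (3.3).*

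*Proof.* Add $\delta\operatorname{tr}M^{-1}$ to the expression in braces in (3.1). The result has a minimizer $M_\delta\succ0$, and its minimum $m_\delta$ tends to $2\Phi(\mathtt V)$ as $\delta\downarrow0$. Since $m_\delta\ge2\Phi(\mathtt V)+\delta\operatorname{tr}M_\delta^{-1}$, we have $\delta\operatorname{tr}M_\delta^{-1}\to0$.

Let $S=\mathsf I_{\mathtt V}(M_\delta)^{-1}$. Stationarity in a direction $M'\succeq0$ reads

$$\operatorname{tr}(NM')=\sum_j(Sg_j)^\top\mathsf I_{\mathtt V}(M')(Sg_j)+\delta\operatorname{tr}(M_\delta^{-2}M').$$

As $M'\succeq0$ is arbitrary, the vectors $Sg_j$ satisfy (3.3). Taking $M'=M_\delta$ gives $m_\delta=2\operatorname{tr}(\mathsf H_{\mathtt V}S)+2\delta\operatorname{tr}M_\delta^{-1}$. Therefore

$$\sum_j\langle E_j,\dot K[Sg_j]\rangle_\star=\operatorname{tr}(\mathsf H_{\mathtt V}S)\to\Phi(\mathtt V).$$

The set defined by (3.3) is compact because $\dot B$ is injective on $\mathtt V$. Any limit point of $(Sg_j)_j$ satisfies (3.3) and (3.4). ∎

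**Unstructured uncertainty.** The design problem has a closed form when it has Kronecker structure.

**Lemma 3.2.** *Suppose $\mathtt V$ is linearly parametrized by all matrices $\Delta\in\mathbb R^{p\times d_{\mathsf U}}$ whose rows lie in a given $k$-dimensional subspace. Suppose also that, for some $\Omega\succ0$ and some $J$,*

$$\dot B[\Delta]^\top\Sigma_W^{-1}\dot B[\Delta]=\Delta^\top\Omega^{-1}\Delta,\qquad\dot K[\Delta]=-N^{-1}\Delta^\top J.$$

*Then $\Phi(\mathtt V)=k\sqrt\gamma$, where $\gamma=\operatorname{tr}(\Omega J\Sigma J^\top)$.*

*Proof.* Let the columns of $V$ span the given subspace, with $V^\top N^{-1}V=I_k$. Then $VV^\top\preceq N$. Write $\Delta=\Delta'V^\top$. In the coordinates $\operatorname{vec}\Delta'$, the two quadratic forms are $I_k\otimes J\Sigma J^\top$ and $V^\top MV\otimes\Omega^{-1}$. The expression in braces in (3.1) is independent of the basis, so it equals

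$$\operatorname{tr}(NM)+\gamma\operatorname{tr}\big((V^\top MV)^{-1}\big)\ge\operatorname{tr}(V^\top MV)+\gamma\operatorname{tr}\big((V^\top MV)^{-1}\big)\ge2k\sqrt\gamma.$$

The choice $M=\sqrt\gamma\,N^{-1}VV^\top N^{-1}+\delta N^{-1}$ approaches equality as $\delta\downarrow0$. ∎

**Proposition 3.1.** *In the unstructured model, $2\Phi=c_\star$.*

*Proof.* Here $\mathtt U$ consists of the directions $[-\Delta K\ \ \Delta]$ with $\Delta$ arbitrary. Differentiate

$$P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0$$

in such a direction, noting that $\dot F=B\dot K$. The first equation, simplified using the second, gives $\dot P=F^\top\dot PF$. Hence $\dot P=0$. The second then gives $\dot K=-N^{-1}\Delta^\top PF$, which is the formula of [16, Lemma 2.1]. Apply Lemma 3.2 with $k=d_{\mathsf U}$, $\Omega=\Sigma_W$ and $J=PF$, and use $F\Sigma F^\top=\Sigma-\Sigma_W$. ∎

## 4 Sharp Regret Bounds for State Feedback Systems

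**Theorem 4.1.** *Assume A1–A3. Then $\overline c\le2\Phi$, and the following lower bounds hold.*

*(a) If $\theta_0$ is regular, there is a constant $C$ such that, whenever $T^{-1/4}\le\varepsilon\le1/C$,*

$$\mathfrak R_T(\varepsilon)\ge\big(2\Phi-C\varepsilon-C\varepsilon^{-1/2}T^{-1/8}\big)\sqrt T.$$

*In particular, $\underline c=\overline c=2\Phi$.*

*(b) If $\theta_0$ is weakly regular, then $\underline c\ge\sqrt2\,\Phi$.*

*(c) For every flat subspace $\mathtt V$, we have $\underline c\ge\Phi(\mathtt V)/\sqrt2$.*

The proof is in Appendix A. Combining the theorem with Proposition 3.1 gives the formula in the abstract.

**Corollary 4.1.** *In the unstructured model, at every stabilizable instance and for all radii satisfying A3,*

$$\lim_{T\to\infty}\frac{\mathfrak R_T(\varepsilon_T)}{\sqrt T}=c_\star=2d_{\mathsf U}\sqrt{\operatorname{tr}\big(\Sigma_WP(\Sigma-\Sigma_W)P\big)}.$$

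We make three comments.

- The upper bound is achieved by exploring once and then committing to a gain. At regular instances, continual updating cannot improve the leading term.
- In the unstructured model, the optimal total covariance of the exploration signal is $\frac{c_\star\sqrt T}{2d_{\mathsf U}}(R+B^\top PB)^{-1}$. Exploration accounts for half of the regret.
- If $\Sigma_W=I$ and $Q\succeq I$, then $\operatorname{tr}\Sigma\le\operatorname{tr}((Q+K^\top RK)\Sigma)=\operatorname{tr}P$. Hence $c_\star\le2d_{\mathsf U}\sqrt{d_{\mathsf X}}\,\|P\|_{\mathsf{op}}^{3/2}$. The scalar example below shows that the exponent $3/2$ is optimal.

A local minimax statement lets the policy know $\theta_0$ and lets the hard instance move with $T$. Both features can be removed.

**Theorem 4.2.** *Consider the unstructured model.*

*(i) For every sequence of policies $(\pi_T)$ and Lebesgue almost every stabilizable $\theta$,*

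$$\limsup_{T\to\infty}\mathsf R_T^{\pi_T}(\theta)/\sqrt T\ge c_\star(\theta).$$

*(ii) For every gain $K_{\mathsf s}$ there is a sequence of policies $(\pi_T)$ such that $\mathsf R_T^{\pi_T}(\theta)\le(c_\star(\theta)+o(1))\sqrt T$, uniformly on compact sets of systems stabilized by $K_{\mathsf s}$.*

**Improving the lower bound of Ziemann and Sandberg.** Let $\mathtt V$ be an $m$-dimensional subspace that is uninformative and $L$-information-regret-bounded in the sense of [22, Definitions 3.1 and 3.2]. Uninformativeness gives $\mathcal L_{\theta,K}v=0$ for $v\in\mathtt V$ and $\theta$ near $\theta_0$, so $\mathtt V$ is flat. It also makes $\dot K$ injective on $\mathtt V$, so the model restricted to $\theta_0+\mathtt V$ satisfies A2.

Their information-regret bound, applied to $U_t=KX_t+\xi_t$ with iid $\xi_t\sim\mathsf N(0,M)$, gives $\operatorname{tr}\mathsf I_{\mathtt V}(M)\le L\operatorname{tr}(NM)$. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\mathsf H_{\mathtt V}$. By (3.2) and Cauchy–Schwarz, $\Phi(\mathtt V)\ge L^{-1/2}\sum_i\sqrt{\lambda_i}$. Part (c) therefore yields, for every $k\le m$,

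$$\underline c\ge\frac{\sum_i\sqrt{\lambda_i}}{\sqrt{2L}}\ge2\sqrt{\frac{m+1-k}{8L}}\sqrt{\lambda_1+\dots+\lambda_k}.$$

The last step uses $(\sum_i\sqrt{\lambda_i})^2\ge(\sum_{i\le k}\sqrt{\lambda_i})(\sum_{i\ge k}\sqrt{\lambda_i})$. The asymptotic form of their main theorem [22, Corollary 4.1] involves the trace of $\mathsf H_{\mathtt V}$ on an unspecified $k$-dimensional subspace. What it guarantees is thus half of the right-hand side.

In the unstructured model the gain is larger. For $\Sigma_W=I$, the constant $c_\star$ exceeds the first bound of [22, Corollary 4.2] by a factor of order $\sqrt{d_{\mathsf X}d_{\mathsf U}(1+\|K\|_{\mathsf{op}}^2)}$. Compared with their second bound, it replaces a smallest eigenvalue by the average eigenvalue and removes the factor $(1+\|K\|_{\mathsf{op}}^2)^{-1/2}$.

For example, take $X_{t+1}=aX_t+bU_t+W_t$ with $Q=R=\Sigma_W=1$. Then $c_\star=2P|F|/\sqrt{1-F^2}$. Let $b\to0$.

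- If $a=1$, then $P\sim1/|b|$ and $1-F\sim|b|$, so $c_\star\sim\sqrt2\,P^{3/2}$.
- If $|a|>1$, then $P\sim(a^2-1)/b^2$ and $F\to1/a$, so $c_\star\sim2\sqrt{a^2-1}/b^2$. The bounds of [22, Corollary 4.2] grow only as $1/|b|$.

## 5 Extension to Partially Observed Systems

The proof of Theorem 4.1 does not use the Riccati equation itself. It uses the representation (2.1), the smoothness of $K(\theta)$ and $N(\theta)\succ0$, and the stability of $A+BK$. This allows us to treat the partially observed family introduced in [22, Section 5]:

$$\begin{aligned}X^1_{t+1}&=A_{11}X_t^1+W_t^1,& Y_t^1&=C_{11}X_t^1+V_t^1,\\ X^2_{t+1}&=X_t^1+B_2U_t+W_t^2,\\ X^3_{t+1}&=B_2U_t+W_t^3,& Y_t^2&=C_{23}X_t^3+V_t^2.\end{aligned}\tag{5.1}$$

The learner observes only $(Y_t^1,Y_t^2)$. The unknown parameter is $\theta=\operatorname{vec}B_2$, the matrix $A_{11}$ is stable, $Q=I$ and $R=\lambda I$. The five noise sequences are independent, iid and centered Gaussian, with positive definite covariances. As in [22], the initial law makes the Kalman filter stationary. We assume that $C_{11}$ and $C_{23}$ are invertible.

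The filtered first state satisfies $\hat X^1_{t+1}=A_{11}\hat X^1_t+\nu_t$. Here the $\nu_t$ are iid Gaussian with covariance

$$\Sigma_\nu=S_1C_{11}^\top(C_{11}S_1C_{11}^\top+\Sigma_{V_1})^{-1}C_{11}S_1\succ0,$$

where $S_1$ is the stationary prediction error covariance of $X^1$. Define

$$\Sigma_1=A_{11}\Sigma_1A_{11}^\top+\Sigma_\nu,\qquad\Omega=\Sigma_{W_3}+C_{23}^{-1}\Sigma_{V_2}C_{23}^{-\top},\qquad J_1=\lambda(2B_2B_2^\top+\lambda I)^{-1}.$$

**Corollary 5.1.** *For (5.1), under A3, we have $\Phi/\sqrt2\le\underline c\le\overline c\le2\Phi$ with*

$$\Phi=(d_{\mathsf U}-\operatorname{rank}B_2)\sqrt{\operatorname{tr}(\Omega J_1\Sigma_1J_1)}.$$

*If $B_2$ has full rank, then $\underline c=\overline c=2\Phi$.*

*Proof.* By [22, Lemma 5.1], the regret equals $\sum_{t<T}\mathbf E\|U_t-K_1\hat X^1_t\|_N^2$, with $N=2B_2^\top B_2+\lambda I$ and $K_1=-N^{-1}B_2^\top$ evaluated at the true parameter.

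The Kalman gain of the first block is invertible and does not depend on $\theta$. Thus $(\hat X_t^1,C_{23}^{-1}Y_t^2)$ generates the same filtration as the observations. This process follows (1.1) with system matrices $\operatorname{diag}(A_{11},0)$ and $\left[\begin{smallmatrix}0\\B_2\end{smallmatrix}\right]$ and noise covariance $\operatorname{diag}(\Sigma_\nu,\Omega)$. The regret has the form (2.1) with the stabilizing gain $[K_1\ 0]$, so Theorem 4.1 applies.

The model is affine, and $\mathtt U=\{\Delta:\Delta K_1=0\}$. It is regular when $B_2$, and hence $K_1$, has full rank. Differentiating $NK_1+B_2^\top=0$ along $\Delta\in\mathtt U$ gives

$$\dot K_1=-N^{-1}\Delta^\top(I+2B_2K_1)=-N^{-1}\Delta^\top J_1.$$

Lemma 3.2 with $J=[J_1\ 0]$ and $k=\dim\ker K_1^\top$ gives the formula. ∎

The constant separates the two roles of observation. The matrix $\Omega$ is the noise through which the effect of the input is seen. The matrix $\Sigma_1$ is the covariance of the part of $X^1$ that the controller can estimate, and so is expected to counteract. We do not treat general partially observed systems.

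## A Proofs for State Feedback Systems

In the lower bounds the parameter is a random variable $\Theta$, and $\mathbf E$ includes the average over $\Theta$. By Lemma 2.1, the worst-case regret on a ball is at least $\mathbf E\ell_T(\Theta)$ for any prior supported there.

Fix a smooth function $\omega$ supported in the unit ball with $\int\omega^2=1$. The prior

$$\mu_\varepsilon(\theta)=\varepsilon^{-d}\,\omega^2\big((\theta-\theta_0)/\varepsilon\big)$$

satisfies $\mathbf E\|\nabla\log\mu_\varepsilon(\Theta)\|^2\le C\varepsilon^{-2}$. We write $e_t=U_t-K(\Theta)X_t$, and let $\Pi(\theta,K')$ be the orthogonal projector onto $\ker\mathcal L_{\theta,K'}$. The kernel projector of a $C^1$ matrix family of constant rank is itself $C^1$.

### A.1 The State Covariance under Low Regret

Let $X^\circ_0=X_0$ and $X^\circ_{t+1}=F(\theta)X^\circ_t+W_t$ be the optimally controlled trajectory with the same noise. Let $\Gamma_I^\circ=\sum_{t\in I}X_t^\circ X_t^{\circ\top}$.

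**Lemma A.1.** *Uniformly over true parameters $\theta$ near $\theta_0$, policies and intervals $I\subset[0,T)$,*

$$\|\Gamma_I-\Gamma_I^\circ\|\le C\Big(\ell_T(\theta)+\sqrt{\ell_T(\theta)\operatorname{tr}\Gamma_I^\circ}\Big),\qquad\mathbf E_\theta\big\|\Gamma_I^\circ-|I|\Sigma(\theta)\big\|^2\le CT.$$

*Proof.* The difference $X_t-X_t^\circ$ is the response of a uniformly stable system to the input $B(\theta)(U_t-K(\theta)X_t)$. Young's convolution inequality gives $\sum_{t<T}\|X_t-X_t^\circ\|^2\le C\ell_T(\theta)$. Expanding $\Gamma_I$ and applying Cauchy–Schwarz gives the first bound. The second follows from Lemma B.2. ∎

### A.2 Proof of Theorem 4.1(a)

We prove a stronger bound for a truncated loss. Part (a) is the case $\tau=\varepsilon T^{1/4}$.

**Proposition A.1.** *Let $\theta_0$ be regular. There is a constant $C$ such that, for $\varepsilon\le1/C$, $1\le\tau\le\varepsilon T^{1/4}$, $\Theta\sim\mu_\varepsilon$ and every policy,*

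$$\mathbf E\min\{\ell_T(\Theta)/\sqrt T,\ \tau\}\ge2\Phi-C\varepsilon-C\tau^{-1/2}.$$

*Proof.* Write $\bar\ell=\ell_T(\Theta)/\sqrt T$. We may assume that $\mathbf E\min\{\bar\ell,\tau\}\le2\Phi$, so that $\mathbf P(\bar\ell>\tau/4)\le C/\tau$. Let $\Gamma,\bar K,\bar M$ denote $\Gamma_I,\bar K_I,M_I$ for $I=[0,T)$. Define

$$\eta_t=U_t-\bar KX_t,\qquad m=\frac{\operatorname{tr}(N\bar M)}{\sqrt T},\qquad\Psi(\theta)=T^{1/4}(K(\theta)-\bar K),\qquad q(\theta)=m+\|\Psi(\theta)\|_\star^2.$$

Let $\psi_j=\langle E_j,\Psi\rangle_\star$. Inside expectations and events, functions of $\theta$ are evaluated at $\Theta$.

**Step 1: localization.** Suppose that $\bar\ell\le\tau$ and $\|\Gamma^\circ/T-\Sigma(\Theta)\|\le\varepsilon$. Then $\ell_T(\Theta)/T\le\varepsilon^2$. Lemma A.1 and then (2.2) show that, for a fixed constant $c$, the event

$$\mathcal E=\{\|\Gamma/T-\Sigma\|\le c\varepsilon,\ \|\bar K-K\|\le c\varepsilon\}$$

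occurs. This event depends only on the data. On $\mathcal E$, (2.2) gives

$$|\bar\ell-q|\le C\varepsilon q\le q/2.\tag{A.1}$$

Put $\mathcal G_0=\mathcal E\cap\{q\le\tau/2\}$ and $\mathcal G=\mathcal E\cap\{q\le\tau\}$. By (A.1), Lemma A.1 and Chebyshev's inequality,

$$\mathbf P(\mathcal G_0^c)\le\mathbf P(\bar\ell>\tau/4)+\frac C{T\varepsilon^2}\le\frac C\tau.\tag{A.2}$$

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Set $\chi(\theta)=\mathbf 1_{\mathcal E}\,\chi_0(q(\theta)/\tau)$.

**Step 2: directions chosen from the data.** Take $v_j$ from Lemma 3.1 with $\mathtt V=\mathtt U$. On $\mathcal E$, define

$$w_j(\theta)=\Pi(\theta,\bar K)v_j,\qquad B_j(\theta)=\mathsf DB(\theta)[w_j(\theta)].$$

Off $\mathcal E$, set $w_j=0$. Let $\partial_j$ denote differentiation in $\theta$ along the field $T^{-1/4}w_j$, with the data held fixed. By regularity, $w_j$ and $B_j$ are bounded in $C^1$ on the support of the prior, and $w_j=v_j+O(\varepsilon)$ on $\mathcal E$. Thus, on $\mathcal E$,

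$$\sum_j\partial_j\psi_j\ge\Phi-C\varepsilon,\qquad\sum_jB_j^\top\Sigma_W^{-1}B_j\preceq(1+C\varepsilon)N.\tag{A.3}$$

Let $W_t(\theta)=X_{t+1}-A(\theta)X_t-B(\theta)U_t$ and $\Xi(\theta)=T^{-1/4}\sum_{t<T}W_t(\theta)\eta_t^\top$. Since $\mathcal L_{\theta,\bar K}w_j=0$, we have exactly

$$\partial_jW_t(\theta)=-T^{-1/4}B_j\eta_t.$$

The score of Lemma B.1 along this field is therefore $s_j=\operatorname{tr}(B_j^\top\Sigma_W^{-1}\Xi)$. Differentiating once more gives

$$\partial_js_j=-T^{-1/2}\operatorname{tr}(B_j^\top\Sigma_W^{-1}B_j\bar M)+\operatorname{tr}\big((\partial_jB_j)^\top\Sigma_W^{-1}\Xi\big).$$

Together with (A.3), this yields

$$\sum_j\partial_js_j\ge-(1+C\varepsilon)m-CT^{-1/4}\|\Xi\|\qquad\text{on }\mathcal E.\tag{A.4}$$

**Step 3: error terms.** For any sequence $z_t$ adapted to $\sigma(\Theta)\vee\mathcal Y_t$ and any $a>0$,

$$\mathbf E\Big[\Big\|\sum_{t<T}W_tz_t^\top\Big\|^2\,\mathbf 1\Big\{\sum_{t<T}\|z_t\|^2\le a\Big\}\Big]\le a\operatorname{tr}\Sigma_W.$$

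To see this, replace $z_t$ by $z_t\mathbf 1\{\sum_{s\le t}\|z_s\|^2\le a\}$ and use orthogonality of martingale differences.

Since $\eta_t=e_t+T^{-1/4}\Psi X_t$, we have

$$\Xi(\Theta)=T^{-1/4}\sum_tW_te_t^\top+T^{-1/2}\Big(\sum_tW_tX_t^\top\Big)\Psi^\top.$$

On $\mathcal G$ we have $\sum_t\|e_t\|^2\le C\tau\sqrt T$, $\sum_t\|X_t\|^2\le CT$ and $\|\Psi\|^2\le C\tau$. Hence

$$\|\mathbf 1_{\mathcal G}\Xi\|_{L^2}+\|\mathbf 1_{\mathcal G}(2\psi_j+s_j)\|_{L^2}\le C\sqrt\tau.\tag{A.5}$$

Next, $\partial_j\chi$ vanishes outside $\mathcal G\setminus\mathcal G_0$. On that set it is bounded in absolute value by $C\|\Psi\|/\tau\le C\tau^{-1/2}$. Let $p_j$ be the prior term in Lemma B.1. Using (A.2),

$$\|\partial_j\chi\|_{L^2}\le C/\tau,\qquad\|\chi p_j\|_{L^2}\le CT^{-1/4}/\varepsilon\le C/\tau.\tag{A.6}$$

**Step 4: adding the two costs.** Since $(\psi_j+s_j)^2\ge0$, we have $\psi_j^2\ge-(2\psi_j+s_j)s_j$. Apply Lemma B.1 with $f=\chi\,(2\psi_j+s_j)$. All terms are integrable by Step 3, and we obtain

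$$\mathbf E[\chi\psi_j^2]\ge\mathbf E[\chi(2\partial_j\psi_j+\partial_js_j)]+\mathbf E[(2\psi_j+s_j)(\partial_j\chi+\chi p_j)].$$

The last term is at least $-C\tau^{-1/2}$ by (A.5) and (A.6). Sum over $j$, and use (A.2)–(A.5) together with $T^{-1/4}\sqrt\tau\le\varepsilon$. The result is

$$\mathbf E[\chi\|\Psi\|_\star^2]\ge2\Phi-(1+C\varepsilon)\mathbf E[\chi m]-C\varepsilon-C\tau^{-1/2}.$$

Moving the exploration cost to the left gives $(1+C\varepsilon)\mathbf E[\chi q]\ge2\Phi-C\varepsilon-C\tau^{-1/2}$. Finally, (A.1) gives

$$\chi q\le\mathbf 1_{\mathcal E}\min\{q,\tau\}\le(1+C\varepsilon)\min\{\bar\ell,\tau\}.$$

This completes the proof. ∎

### A.3 Proof of Theorem 4.1(b) and (c)

We may assume that $\underline c<\infty$. Choose a subsequence of horizons, and policies whose worst-case regret on the ball of radius $\varepsilon_T$ is $(\underline c+o(1))\sqrt T$. We pass to further subsequences whenever a bounded sequence needs a limit.

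Fix an integer $n$. Split the horizon into blocks $I_i=[t_{i-1},t_i)$, where $t_i=\lfloor iT/n\rfloor$, and write $\Gamma_i,\bar K_i$ for the corresponding quantities. For any priors supported in these balls, Lemma A.1 gives

$$\mathbf E\|n\Gamma_i/T-\Sigma\|\to0.\tag{A.7}$$

Hence there are $\delta_T\to0$ such that the events $\mathcal E_i=\{\|n\Gamma_i/T-\Sigma\|\le\delta_T\}$ have probability tending to one. Both $\mathcal E_i$ and $\bar K_i$ are $\mathcal Y_{t_i}$-measurable.

**Part (b).** Assume $\Phi>0$, take $\Theta\sim\mu_{\varepsilon_T}$, and put

$$r_i=\lim T^{-1/2}\,\mathbf E\sum_{t<t_i}\|e_t\|_N^2.$$

Then $r_0=0$ and $r_n\le\underline c$. Let $\Psi_i(\theta)=\mathbf 1_{\mathcal E_i}T^{1/4}(K(\theta)-\bar K_i)$. By (2.2),

$$\mathbf E\|\Psi_i\|_\star^2\le n(r_i-r_{i-1})+o(1).$$

Take $v_j$ from Lemma 3.1. Apply Lemma B.1 at time $t_i$, with $f=\langle E_j,\Psi_i\rangle_\star$ and the field $T^{-1/4}w_j$, where now $w_j(\theta)=\Pi(\theta,K(\theta))v_j$. This field is $C^1$ by weak regularity. The score is the martingale sum

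$$s_j=T^{-1/4}\sum_{t<t_i}W_t^\top\Sigma_W^{-1}\mathsf DB(\Theta)[w_j]\,e_t.$$

By (3.3), $\sum_j\mathbf Es_j^2\le r_i+o(1)$. By A3, $\|p_j\|_{L^2}\to0$. Sum the identities over $j$, and use (3.4) and Cauchy–Schwarz. In the limit,

$$\Phi^2\le n(r_i-r_{i-1})\,r_i.$$

With $x_i=\sqrt n\,r_i/\Phi$, this reads $x_i(x_i-x_{i-1})\ge1$. In particular $x_i^2-x_{i-1}^2\ge1$, so $x_i^2\ge i$. Squaring $0\le x_{i-1}\le x_i-1/x_i$ now gives $x_i^2-x_{i-1}^2\ge2-1/i$. Summing over $i$,

$$\underline c^{\,2}\ge r_n^2\ge\Phi^2\Big(2-\frac1n\sum_{i\le n}\frac1i\Big).$$

Let $n\to\infty$. ∎

**Part (c).** Restrict the model to $\theta_0+\mathtt V$. Take $S$ from the second statement of Lemma 3.1, and let $v_j=Sg_j$. Fix $0<a<1/\sqrt2$, and take $n$ so large that

$$b=1-2a(2^{-1/2}+n^{-1/2})>0.$$

Let $\zeta$ be a smooth compactly supported function on $\mathtt V$ that equals $1$ near zero. For fixed $\rho\ge1$, set $\Theta=\theta_0+T^{-1/4}h$, where $h$ has density proportional to

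$$\zeta(h/\rho)^2\exp\big(-h^\top S^{-1}h/(2a)\big).$$

By A3 this prior is eventually supported in the ball of radius $\varepsilon_T$. Along the constant field $T^{-1/4}v_j$, the prior term of Lemma B.1 is

$$p_j=-g_j^\top h/a+\tilde p_j,\qquad\|\tilde p_j\|_{L^2}\le C/\rho,$$

with $C$ independent of $\rho$.

Put $u_t=U_t-KX_t$, and now let $r_i=\lim T^{-1/2}\mathbf E\sum_{t<t_i}\|u_t\|_N^2$. These limits are finite, by (A.7) and the bound $\|u_t-e_t\|=O(T^{-1/4})\|X_t\|$. Let $\Delta_i=r_i-r_{i-1}$ and $Y_i=\mathbf 1_{\mathcal E_i}T^{1/4}(\bar K_i-K)$. By (2.2), $\mathbf E\|Y_i\|_\star^2\le n\Delta_i+o(1)$.

By flatness, the score at time $t_i$ is

$$s_j=T^{-1/4}\sum_{t<t_i}W_t^\top\Sigma_W^{-1}\mathsf DB(\Theta)[v_j]\,u_t,$$

so $\sum_j\mathbf Es_j^2\le r_i+o(1)$. Apply Lemma B.1 with $f=\langle E_j,Y_i\rangle_\star$, which does not depend on $\theta$. Summing over $j$ gives

$$\mathbf E\langle Y_i,\dot K[h]\rangle_\star=a\sum_j\mathbf E\big[\langle E_j,Y_i\rangle_\star(s_j+\tilde p_j)\big]\le a\sqrt{n\Delta_i}\,(\sqrt{r_i}+C/\rho)+o(1).\tag{A.8}$$

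Let $D=T^{1/4}(K(\Theta)-K)$. It is bounded and equals $\dot K[h]+o(1)$ uniformly. Since $e_t=u_t-T^{-1/4}DX_t$,

$$T^{-1/2}\sum_{t\in I_i}\|e_t\|_N^2=T^{-1/2}\sum_{t\in I_i}\|u_t\|_N^2-2T^{-3/4}\sum_{t\in I_i}u_t^\top NDX_t+\operatorname{tr}(D^\top ND\,\Gamma_i/T).$$

On $\mathcal E_i$, the middle term equals $-2\operatorname{tr}(D^\top NY_i\Gamma_i/T)$. Its expectation on $\mathcal E_i^c$ tends to zero by Cauchy–Schwarz, because (A.7) implies $\mathbf E[\mathbf 1_{\mathcal E_i^c}\operatorname{tr}\Gamma_i/T]\to0$. Summing over the blocks and using (A.7) and (A.8),

$$\underline c\ge r_n-2a\sum_i\sqrt{\Delta_i/n}\,(\sqrt{r_i}+C/\rho)+\mathbf E[h^\top\mathsf H_{\mathtt V}h].$$

We have $\sqrt{\Delta_ir_i}\le\sqrt{\Delta_ir_{i-1}}+\Delta_i$ and $\sum_i\Delta_ir_{i-1}\le r_n^2/2$. Cauchy–Schwarz therefore gives

$$\sum_i\sqrt{\Delta_ir_i/n}\le r_n(2^{-1/2}+n^{-1/2}),\qquad\sum_i\sqrt{\Delta_i/n}\le\sqrt{r_n}.$$

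Consequently,

$$\underline c\ge br_n-\frac{C\sqrt{r_n}}\rho+\mathbf E[h^\top\mathsf H_{\mathtt V}h]\ge\mathbf E[h^\top\mathsf H_{\mathtt V}h]-\frac{C^2}{4b\rho^2}.$$

As $\rho\to\infty$, the right-hand side tends to $a\operatorname{tr}(\mathsf H_{\mathtt V}S)$. Let $a\uparrow1/\sqrt2$ and $\operatorname{tr}(\mathsf H_{\mathtt V}S)\to\Phi(\mathtt V)$. ∎

### A.4 Proof of the Upper Bound in Theorem 4.1

The following proposition implies $\overline c\le2\Phi$. The freedom in the initial law is needed for Theorem 4.2.

**Proposition A.2.** *Assume A1 and A2, and let $\delta>0$. For all sufficiently small $\varepsilon$ and all sufficiently large $T$, there is a policy such that*

$$\mathbf E_\theta\ell_T(\theta)\le(2\Phi+\delta)\sqrt T$$

*for all $\|\theta-\theta_0\|\le\varepsilon$ and all initial laws with $\mathbf E\|X_0\|^4\le\sqrt T$.*

*Proof.* Fix $M\succ0$ and $\beta\ge1$. Constants in this proof may depend on them. The symbol $o(1)$ refers to the joint limit $\varepsilon\to0$, $T\to\infty$, and is uniform in $\theta$ and in the initial law.

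**Exploration.** For $t<n=\lceil\beta\sqrt T\rceil$, apply $U_t=KX_t+\xi_t$ with iid $\xi_t\sim\mathsf N(0,M/\beta)$. During this phase, $Z_t=(X_t,U_t)$ satisfies

$$Z_{t+1}=\begin{bmatrix}I\\K\end{bmatrix}G(\theta)Z_t+\begin{bmatrix}W_t\\KW_t+\xi_{t+1}\end{bmatrix}.$$

The transition matrix has the same nonzero eigenvalues as $A(\theta)+B(\theta)K$, so Lemma B.2 applies. The phase contributes $(\operatorname{tr}(NM)+o(1))\sqrt T$ to $\mathbf E_\theta\ell_T$. At $\theta_0$, the stationary covariance of $Z_t$ is

$$\Sigma_Z=\begin{bmatrix}I\\K\end{bmatrix}\Sigma'\begin{bmatrix}I\\K\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&M/\beta\end{bmatrix}\succ0\tag{A.9}$$

for some $\Sigma'\succeq\Sigma_W$.

**Estimation.** Let $\mathcal J$ be the Jacobian of $\operatorname{vec}G$ at $\theta_0$, and set

$$\mathcal I=\mathcal J^\top(\Sigma_Z\otimes\Sigma_W^{-1})\mathcal J,\qquad\mathcal J^+=\mathcal I^{-1}\mathcal J^\top(\Sigma_Z\otimes\Sigma_W^{-1}).$$

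Since $\mathcal J^+\mathcal J=I$, the map $\varphi(\theta)=\mathcal J^+\operatorname{vec}G(\theta)$ has a local $C^1$ inverse. On a fixed neighborhood of $G(\theta_0)$, define

$$\kappa(G')=K\big(\varphi^{-1}(\mathcal J^+\operatorname{vec}G')\big),$$

and set $\kappa=K$ elsewhere. Then $\kappa(G(\theta))=K(\theta)$ near $\theta_0$. The derivative of $\kappa$ at $G(\theta_0)$ is $G'\mapsto\dot K[\mathcal J^+\operatorname{vec}G']$.

Let $\hat G$ be the least squares estimate of $G(\theta)$ from the exploration phase. Choose $c$ so that the ball $\{K':\|K'-K\|_\star\le c\varepsilon\}$ contains $K(\theta)$ whenever $\|\theta-\theta_0\|\le\varepsilon$. Let $\hat K$ be the $\|\cdot\|_\star$-projection of $\kappa(\hat G)$ onto this ball. For $t\ge n$, apply $U_t=\hat KX_t$.

To bound the error of $\hat K$, let

$$\hat\Sigma=\frac1n\sum_{t<n}Z_tZ_t^\top,\qquad\Xi=\frac1n\sum_{t<n}W_tZ_t^\top,\qquad\mathcal A=\{\|\hat\Sigma-\Sigma_Z\|\le\sqrt\varepsilon,\ \|\Xi\|\le\sqrt\varepsilon\}.$$

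The stationary covariance at $\theta$ is $\Sigma_Z+O(\varepsilon)$. Lemma B.2 with $p=2$ therefore gives $\mathbf P_\theta(\mathcal A^c)\le C/(n\varepsilon)$ and $\mathbf E_\theta\hat\Sigma=\Sigma_Z+o(1)$. On $\mathcal A$ we have $\hat G-G(\theta)=\Xi\hat\Sigma^{-1}$, and since $\kappa$ is $C^1$,

$$\kappa(\hat G)-K(\theta)=\dot K\big[\mathcal J^+\operatorname{vec}(\Xi\Sigma_Z^{-1})\big]+o(1)\|\Xi\|.$$

By martingale orthogonality, $\operatorname{vec}\Xi$ has second moment $n^{-1}\mathbf E_\theta\hat\Sigma\otimes\Sigma_W$. Hence $\mathcal J^+\operatorname{vec}(\Xi\Sigma_Z^{-1})$ has second moment $n^{-1}(\mathcal I^{-1}+o(1))$. Projection does not increase the error on $\mathcal A$, and on $\mathcal A^c$ the error is at most $2c\varepsilon$. Therefore

$$n\,\mathbf E_\theta\|\hat K-K(\theta)\|_\star^2\le\operatorname{tr}(\mathsf H\mathcal I^{-1})+o(1)+C\varepsilon.\tag{A.10}$$

**Commitment.** On every sample path, the closed loop $A(\theta)+B(\theta)\hat K$ is within $O(\varepsilon)$ of $F$. Thus

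$$\sum_{n\le t<T}\mathbf E_\theta[X_tX_t^\top\mid\mathcal Y_n]\preceq(1+o(1))T\Sigma+C\|X_n\|^2I.$$

Also $\mathbf E_\theta\|X_n\|^2\le C$. Using (A.10) and adding the exploration cost,

$$\mathbf E_\theta\ell_T(\theta)\le\big(\operatorname{tr}(NM)+\operatorname{tr}(\mathsf H(\beta\mathcal I)^{-1})+o(1)\big)\sqrt T.$$

By (A.9), $\beta\mathcal I\succeq\beta\mathsf C+\mathsf I(M)$, where

$$v^\top\mathsf Cv=\big\|\Sigma_W^{-1/2}(\mathcal L_{\theta_0,K}v)\Sigma_W^{1/2}\big\|^2.$$

The kernel of $\mathsf C$ is $\mathtt U$. Block inversion with respect to $\mathtt U\oplus\mathtt U^\perp$ shows that

$$(\beta\mathsf C+\mathsf I(M))^{-1}\to\operatorname{diag}\big(\mathsf I_{\mathtt U}(M)^{-1},0\big)\qquad\text{as }\beta\to\infty.$$

Choose $M$ nearly optimal in (3.1), then $\beta$ large, and finally $\varepsilon$ small and $T$ large. ∎

### A.5 Proof of Theorem 4.2

**Part (i).** Suppose the claim fails. Then for some rational $c>0$, the set

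$$\mathcal S=\Big\{\theta\text{ stabilizable}:\ \limsup_T\mathsf R_T^{\pi_T}(\theta)/\sqrt T<c<c_\star(\theta)\Big\}$$

has positive measure. Let $\theta_0\in\mathcal S$ be a Lebesgue density point of $\mathcal S$. Then $\mu_\varepsilon(\mathcal S^c)\to0$ as $\varepsilon\to0$.

Fix $\varepsilon$ and $\tau$, and let $T\to\infty$ in Proposition A.1. The truncated loss is bounded by $\tau$, so the reverse Fatou lemma gives

$$c_\star(\theta_0)-C\varepsilon-C\tau^{-1/2}\le c+\tau\mu_\varepsilon(\mathcal S^c).$$

Letting $\varepsilon\to0$ and then $\tau\to\infty$ gives $c_\star(\theta_0)\le c$, a contradiction. ∎

**Part (ii).** First fix $\delta>0$ and a compact set $\mathcal K$ of systems stabilized by $K_{\mathsf s}$. By Proposition A.2, continuity of $c_\star$ and compactness, there are finitely many centers $\theta_i$, radii $\varepsilon_i$ and local policies with two properties:

- The balls with centers $\theta_i$ and radii $\varepsilon_i/3$ cover $\mathcal K$.
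- For large $T$, the $i$th policy has expected loss at most $(c_\star(\theta)+2\delta)\sqrt T$ whenever $\|\theta-\theta_i\|\le\varepsilon_i$, from any initial state of norm at most $T^{1/8}$.

Combine the local policies as follows.

1. For $n_0=\lceil T^{1/4}\rceil$ steps, apply $K_{\mathsf s}X_t$ plus independent standard Gaussian noise. Compute the least squares estimate $\tilde\theta$.
2. Run the first local policy $i$ with $\|\tilde\theta-\theta_i\|\le2\varepsilon_i/3$, taking $i=1$ if there is none.
3. If $\|X_t\|>T$ at some $t\ge n_0$, switch permanently to $U_t=K_{\mathsf s}X_t$.

Let $\theta\in\mathcal K$. Call a run *bad* if $\|\tilde\theta-\theta\|>\min_i\varepsilon_i/3$, if $\|X_{n_0}\|>T^{1/8}$, or if the switch occurs.

The stationary regressor covariance in step 1 is positive definite, uniformly on $\mathcal K$. By Lemma B.2 and Markov's inequality, the first two events have probability $O(T^{-k})$ for every $k$. Outside them, the selected policy satisfies $\|\theta-\theta_i\|\le\varepsilon_i$. Without the switch, it runs two uniformly stable closed loops in succession, so its states have conditional $L^p$ norms at most $C_pT^{1/8}$. A union bound shows that a bad run has probability $O(T^{-k})$ for every $k$, uniformly on $\mathcal K$.

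All gains used are bounded. On every run, step 3 therefore bounds the states by a constant times the sum of $T$, $\|X_0\|$ and the largest disturbance or exploration noise norm. Hence $\|\ell_T(\theta)\|_{L^2}\le CT^3$, and bad runs contribute $o(1)$ to the regret by Cauchy–Schwarz.

On the remaining runs, the policy agrees with a correctly selected local policy after time $n_0$. Conditioning on step 1 and using nonnegativity of the loss gives

$$\mathsf R_T^{\pi_T}(\theta)\le Cn_0+(c_\star(\theta)+2\delta)\sqrt T+o(1).$$

Finally, take increasing compact sets $\mathcal K_k$ whose interiors exhaust the open set of systems stabilized by $K_{\mathsf s}$, and take $\delta=1/k$. Choose $T_k\uparrow\infty$ so that the $k$th construction has regret at most $(c_\star(\theta)+3/k)\sqrt T$ on $\mathcal K_k$ for $T\ge T_k$. Use that construction when $T_k\le T<T_{k+1}$. ∎

## B A Posterior van Trees Identity and Moment Bounds

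The first lemma is the integration by parts behind van Trees' inequality [5]. We carry it out for fixed data, which allows the direction to depend on the data.

**Lemma B.1.** *Let $\Theta$ have a compactly supported $C^1$ density $\mu$, and let $G$ be $C^1$ near its support. Fix a policy and a time $t_*\le T$. Let $f(\theta)$ be a scalar function and $v(\theta)$ a vector field, both $C^1$ in $\theta$ and $\mathcal Y_{t_*}$-measurable for each $\theta$. With $W_t(\theta)=X_{t+1}-A(\theta)X_t-B(\theta)U_t$, define*

$$s=\sum_{t<t_*}W_t(\theta)^\top\Sigma_W^{-1}\big(\mathsf DA(\theta)[v]X_t+\mathsf DB(\theta)[v]U_t\big),\qquad p=\operatorname{div}v+v^\top\nabla\log\mu.$$

*Then, with all functions evaluated at $\Theta$,*

$$\mathbf E\big[v^\top\nabla f+f\,(s+p)\ \big|\ \mathcal Y_{t_*}\big]=0.$$

*Proof.* The policy, the law of the seed and the initial law do not depend on $\theta$. The posterior density is therefore proportional to $\mu\Lambda$, where

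$$\Lambda(\theta)=\exp\Big(-\frac12\sum_{t<t_*}\|W_t(\theta)\|^2_{\Sigma_W^{-1}}\Big).$$

We have $v^\top\nabla\log\Lambda=s$. Hence $\operatorname{div}(fv\mu\Lambda)=(v^\top\nabla f+f(s+p))\mu\Lambda$ where $\mu>0$. Where $\mu=0$, also $\nabla\mu=0$, and the divergence vanishes. The divergence of a compactly supported $C^1$ field integrates to zero. ∎

**Lemma B.2.** *Let $Z_{t+1}=F'Z_t+\nu_t$, where the $\nu_t$ are iid $\mathsf N(0,\Sigma_\nu)$ and independent of $Z_0$. Let $F'$ range over a compact set of stable matrices and $\Sigma_\nu$ over a bounded set, and let $\Sigma_Z=F'\Sigma_ZF'^\top+\Sigma_\nu$. For every $p\ge2$ there are $C_p$ and $\varrho<1$ such that $\|Z_t\|_{L^{2p}}\le C_p(1+\varrho^t\|Z_0\|_{L^{2p}})$ and*

$$\Big\|\frac1n\sum_{t<n}Z_tZ_t^\top-\Sigma_Z\Big\|_{L^p}+\Big\|\frac1n\sum_{t<n}\nu_tZ_t^\top\Big\|_{L^p}\le C_p\Big(\frac1{\sqrt n}+\frac{\|Z_0\|_{L^{2p}}^2}n\Big).$$

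*Proof.* Compactness gives $\|F'^k\|\le C\varrho^k$, which proves the first bound. For martingale differences $d_t$, the inequalities of Burkholder and Minkowski give $\|\sum_td_t\|_{L^p}^2\le C_p\sum_t\|d_t\|_{L^p}^2$. Applying this to $\nu_tZ_t^\top$ and to $\nu_t\nu_t^\top-\Sigma_\nu$ bounds both of their averages by the right-hand side above.

Let $D=n^{-1}\sum_{t<n}Z_tZ_t^\top-\Sigma_Z$. The recursion gives

$$D-F'DF'^\top=\frac1n\sum_{t<n}\big(\nu_t\nu_t^\top-\Sigma_\nu+F'Z_t\nu_t^\top+\nu_tZ_t^\top F'^\top\big)+\frac{Z_0Z_0^\top-Z_nZ_n^\top}n.$$

Every term on the right has been bounded, and the map $D\mapsto D-F'DF'^\top$ has a uniformly bounded inverse. ∎
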